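# HOW FAR MUST CURVATURE LOOK? THE SHARP RADIUS FOR CAPTURING OVER-SQUASHING IN DEEP GCNS ON SPARSE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discrete curvature is a popular local proxy for over-squashing. A recent paper showed that the standard curvatures miss over-squashed edges, and proposed a degree-weighted repair. We determine how far any local repair can go. We measure an edge's sensitivity in an $L$-layer GCN by its entry in the $L$-th power of the normalized adjacency matrix, and we allow a curvature to be any function of the edge's radius-$r$ neighborhood. Consider graphs with at most $n$ nodes and degrees at most $\Delta$, where $\Delta\ge(Ln^{1/L})^C$ for an absolute constant $C$. We find the worst-case factor by which the best such curvature misorders sensitivities, up to $\Delta^{O(1)}$, for every $r$. When also $\Delta=n^{o(1)}$, there is a sharp threshold: **curvature needs radius $(1+o(1))\frac{L}{\pi}\arccos(n^{-1/L})$ to capture over-squashing, and this radius suffices.** The lower bound comes from regular graphs in which almost every edge has a locally identical twin. At depth $\lceil\log n\rceil$ and any fixed radius, the degree can be bounded in terms of $\varepsilon$ while the sensitivities of twins differ by a factor $n^{1-\varepsilon}$.

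## 1 INTRODUCTION

Ricci curvature is a local quantity that constrains how heat spreads. Its discrete versions are used in the same spirit in graph learning. Following Topping et al. (2021), one inspects a small neighborhood of an edge to predict whether messages crossing it are over-squashed.

*Rethinking the Gold Standard* (Anonymous; RGS below) showed that this prediction can fail. It constructs an edge whose GCN Jacobian is nearly minimal although eight curvatures are positive on it. The cause is the high degree of the edge's neighbors, and RGS introduces a curvature, WAF3, that accounts for those degrees. This suggests a question:

> *If each counterexample is answered by a curvature that reads a little more of the graph, where does the process end, and how much is gained along the way?*

We answer both parts. For $n$ nodes and $L$ layers, put

$$
\tau=n^{-1/L},\qquad R=\frac L\pi\arccos\tau,\qquad \Psi(r)=2\int_r^R\operatorname{arccosh}\frac{\cos(\pi u/L)}{\tau}\,du, \tag{1}
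$$

with $\Psi(r)=0$ for $r>R$. There are four contributions.

❶ **Fixed depth (Section 3).** If the graph size and degrees are unrestricted, no curvature of radius $1\le r<\lfloor L/2\rfloor$ orders sensitivities up to a bounded factor. In particular, WAF3 fails at four layers for every weight function.

❷ **A lower bound on almost all edges (Section 4).** For $r\le R$, we construct a connected regular graph in which almost all edges come in pairs with identical radius-$r$ neighborhoods. Up to an explicit loss, one edge of each pair has the least possible sensitivity and the other has $e^{\Psi(r)}$ times more. This is the main result.

❸ **A matching curvature (Section 5).** An explicit score of radius $r$ orders sensitivities up to the factor $e^{\Psi(r)}$, times a polynomial in $L$, $1/\tau$ and the maximum degree.

❹ **A sharp threshold (Section 6).** In the regime of Table 1, radius slightly above $R$ determines every sensitivity up to a factor $1+o(1)$.

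Table 1: The best worst-case misordering factor as $n\to\infty$, with degree bound $(L/\tau)^C\le\Delta=n^{o(1)}$ and fixed $\eta\in(0,1)$. Such a $\Delta$ exists whenever $L\to\infty$ and $L=n^{o(1)}$.

| Radius $r$ | Best possible factor |
|---|---|
| $r=o(R)$, which includes WAF3 and Ollivier–Ricci | $n^{1+o(1)}$, as for a constant score |
| $r\le(1-\eta)R$ | $e^{\Psi(r)}n^{o(1)}\ge n^{\eta^2-o(1)}$ |
| $r\ge(1+\eta)R$ | $1+o(1)$ |

If $L=o(\log n)$, then $R\sim L/2$, the radius needed to compute the sensitivity exactly. If $\log n=o(L)$, then $R\sim\sqrt{2L\log n}/\pi$. This is $2/\pi$ times the radius given by the classical Carne–Varopoulos argument. Appendix B discusses earlier work and the origins of our tools.

## 2 PRELIMINARY

Graphs are finite, simple, connected and undirected. Logarithms are natural, $n,L\ge2$ are integers, and radii are nonnegative integers. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements.

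**GCN and over-squashing** A GCN layer is $\mathbf H^{(l+1)}=\mathsf{ReLU}(M\mathbf H^{(l)}\mathbf W^{(l)})$, where

$$M=(\mathbf D+\mathbf I)^{-1/2}(\mathbf A+\mathbf I)(\mathbf D+\mathbf I)^{-1/2}.$$

The *sensitivity* of an edge $e=\{s,t\}$ is

$$J(e):=(M^L)_{st}.$$

RGS assumes that all computation paths are active with the same probability $\rho$. The expected Jacobian $\partial\mathbf h_t^{(L)}/\partial\mathbf h_s^{(0)}$ is then $J(e)$ times the edge-independent matrix $\rho\prod_l\mathbf W^{(l)}$. Small $J(e)$ thus means over-squashing. Our theorems concern $J$ itself, and the assumption is needed only to interpret them.

**Local curvatures** The *$r$-view* of $e$ is the subgraph induced by the nodes within distance $r$ of $\{s,t\}$, with $e$ marked and every node labeled by its degree in the whole graph.

**Definition 1 (Locality and distortion).** *A curvature is $r$-local if it is a real function of the isomorphism type of the $r$-view. The function may depend on $n,L,\Delta$. Its distortion is the maximum of $J(e)/J(e')$ over graphs with at most $n$ nodes and degrees at most $\Delta$, and over edges $e,e'$ of the same graph with $\mathsf{Curv}(e)\le\mathsf{Curv}(e')$. The least distortion of an $r$-local curvature is denoted $\mathsf{Dist}_r$.*

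Distortion is at least $1$. It depends only on how the edges are ranked, which is what curvature-based rewiring mainly uses. WAF3 is $1$-local. All other curvatures in Table 1 of RGS are $2$-local, except link resistance curvature.

Our first lemma compares sensitivities with the function

$$w(x):=\max\{n|x|^L,1\}=n\max\{|x|,\tau\}^L .$$

Proofs are collected in Appendix A.

**Lemma 2 (Sensitivity and spectral weight).** *Let $e=\{s,t\}$ be an edge in a graph with at most $n$ nodes and degrees at most $\Delta$. Then $J(e)\ge1/(n(\Delta+1)^3)$. If $M'$ is $M$ or a principal submatrix containing $s,t$, and $|f|\le w$ on $[-1,1]$, then*

$$2|f(M')_{st}|\le w(M')_{ss}+w(M')_{tt}\le4(\Delta+1)^3\,nJ(e).$$

## 3 DEGREE WEIGHTS FAIL AT FOUR LAYERS

A walk of length $L$ from $s$ to $t$ stays within distance $\lfloor L/2\rfloor$ of $\{s,t\}$. So $J$ is itself $\lfloor L/2\rfloor$-local. Without a bound on the graph size, this radius cannot be reduced.

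**Theorem 3 (Fixed depth).** *Let $1\le r<\lfloor L/2\rfloor$. For every integer $b\ge2$, some graph has edges $e^+,e^-$ with isomorphic $r$-views and*

$$J(e^+)/J(e^-)\ge12^{-L}\,b^{L/2-r}.$$

Taking $r=1$, $L=4$ and $b\to\infty$ defeats WAF3 with any weights. However, this example uses unbounded degrees and exhibits only one bad pair of edges. It also says little about graphs of a prescribed size. The next section addresses all three points.

## 4 THE INDISTINGUISHABLE EDGES: HOW MANY AND HOW FAR APART

We begin with the size of the exponent in (1).

**Lemma 4.** *We have $\Psi(0)=\log n$. For $0\le r\le R$,*

$$(1-r/R)^2\log n\le\Psi(r)\le(1-r/R)\log n .$$

Both the counterexample and the optimal curvature come from a single weighted path.

**Definition 5 (Secant chain).** *Put $\gamma_k=\cos(\pi k/L)$ and*

$$a_k=\frac{\tau}{2\sqrt{\gamma_k\gamma_{k+1}}}\in\Big[\frac\tau2,\frac12\Big]\qquad(0\le k<\lfloor R\rfloor).$$

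*For $r\le R$, let $T_r$ be the symmetric tridiagonal matrix on $\{0,\dots,r\}$ with zero diagonal and $(T_r)_{k,k+1}=a_k$. With $p_{-1}=a_{-1}=0$ and $p_0=1$, define*

$$xp_k(x)=a_kp_{k+1}(x)+a_{k-1}p_{k-1}(x),\qquad S_r(x)=\sum_{k=0}^rp_k(x)^2 .$$

**Lemma 6 (Estimates for the chain).** *Let $r\le R$ and $\Gamma=20L^5\tau^{-2}$.*

- *(a) $\tau e^{-\Psi(r)}w(x)\le S_r(x)\le\Gamma w(x)$ for $|x|\le1$.*
- *(b) $p_k(1)>0$ for $k\le r$, and $S_r(1)\le\Gamma ne^{-\Psi(r)}$.*
- *(c) $\big((T_r+\delta\tau I)^L\big)_{00}\le Le^{\delta L}/(\tau n)$ for every $\delta\ge0$.*

The rows of $T_r$ sum to at most one, so it describes a walk that loses mass. By (c), at most about $1/n$ of the mass is back at $0$ after $L$ steps. By (b), attaching a nearly lossless *trap* beyond site $r$ raises this to about $e^{\Psi(r)}/n$ or more. We now realize both situations in one unweighted graph. Lost mass will be scattered over an expander, and a tree at site $0$ will hold almost all the edges.

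We use the following consequence of Cook et al. (2018, Theorem 1.1). There is an absolute constant $C_0$ such that, for all even $g\ge2$ and all $N\ge g^2$, some simple $g$-regular graph on $N$ nodes has all adjacency eigenvalues other than the top one at most $C_0\sqrt g$ in absolute value. Fix an even integer $C_1\ge C_0^2$.

**Definition 7 (Twin graph).** *Given $r\le R$ and $\delta\in(0,1]$, put*

$$b=\lceil4/(\delta\tau)\rceil,\qquad q=b^2,\qquad g=C_1b^2,\qquad d=gq,$$

*and let $h$ be the least integer with $b^h\ge bL$.*

*An arm consists of a path $0,\dots,r$, called its spine, and a complete $b$-ary tree of depth $h$ rooted at $0$. The skeleton consists of two arms, $+$ and $-$, whose nodes $r$ are joined by a path with $L+1$ interior nodes. The interior node adjacent to the $+$ arm is the trap. A spine edge $\{k,k+1\}$ has multiplicity $\lfloor qa_k\rfloor$, and all other edges have multiplicity $1$. Let $m(i)\le q$ be the total multiplicity at node $i$.*

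*Let $\nu$ be the number of skeleton nodes, and let $X$ be a $g$-regular expander as above on $N=\lfloor n/(\nu d)\rfloor$ nodes. For each $0\le k<d$, fix a simple $k$-regular graph $F_k$ on $\mathbb Z_d$, not necessarily connected. These exist because $d$ is even.*

*The twin graph has nodes $(i,\alpha,x)$, with $i$ in the skeleton, $\alpha\in\mathbb Z_d$ and $x\in X$. It has three kinds of edges.*

- *Horizontal: $(i,\alpha,x)\sim(j,\beta,x)$ if $ij$ is a skeleton edge of multiplicity $m$ and $\alpha+\beta\in\{1,\dots,gm\}$ modulo $d$.*
- *Vertical: $(i,\alpha,x)\sim(i,\beta,x')$ if $i$ is not the trap, $\alpha\beta\in F_{q-m(i)}$ and $xx'\in X$.*
- *Trap: $(i,\alpha,x)\sim(i,\beta,x)$ if $i$ is the trap and $\alpha\beta\in F_{d-2g}$.*

*Let $\mathcal E^\pm$ be the set of vertical edges over the leaves of the tree in arm $\pm$.*

**Theorem 8 (Local curvatures fail on almost all edges).** *Let $r\le R$ and $\delta\in(0,1]$, and suppose $\Lambda:=(L/(\delta\tau))^C\le n$. The twin graph exists, is connected, has at most $n$ nodes, and is regular of degree at most $C(\delta\tau)^{-4}$. Moreover:*

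- *(i) $\mathcal E^+\cup\mathcal E^-$ contains at least a fraction $1-\delta$ of the edges, and some bijection $\mathcal E^+\to\mathcal E^-$ preserves $r$-views.*
- *(ii) Every $e\in\mathcal E^-$ has $J(e)\le\Lambda e^{\delta L}/n$.*
- *(iii) Every $e\in\mathcal E^+$ has $J(e)\ge e^{\Psi(r)}/(\Lambda e^{\delta L}n)$.*

Every $r$-local curvature therefore takes the same multiset of values on $\mathcal E^+$ and $\mathcal E^-$. At any threshold, the fraction of $\mathcal E^-$ that it misses and the fraction of $\mathcal E^+$ that it flags add up to exactly one, as for random guessing.

For example, take $L=\lceil\log n\rceil$ and fix $\delta$. Then $\tau\ge1/e$, so the degree is bounded independently of $n$. At any fixed radius, $\mathcal E^-$ has sensitivity at most $n^{-1+\delta+o(1)}$, close to the minimum in Lemma 2. Its twins have sensitivity at least $n^{-\delta-o(1)}$. By choosing $\delta$ small, we retain a polynomial gap up to any fixed fraction below $1$ of $R\approx0.38L$.

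## 5 CHRISTOFFEL CURVATURE

The same recurrence gives a score that matches the lower bound. Let $\mathbf 1_s$ be the indicator vector of $s$. For $r\le R$, define

$$\mathsf{CC}_r(s,t):=\sum_{k=0}^r\Big(\|p_k(M)\mathbf 1_s\|^2+\|p_k(M)\mathbf 1_t\|^2\Big)=S_r(M)_{ss}+S_r(M)_{tt}.$$

The name reflects that $1/S_r$ is the Christoffel function of the chain. The score involves only walks of length at most $r$ from $s$ or $t$, so it is $r$-local. Low values indicate over-squashing.

**Theorem 9 (Matching upper bound).** *For $r\le R$, the distortion of $\mathsf{CC}_r$ is at most $40L^5\tau^{-3}(\Delta+1)^3e^{\Psi(r)}$.*

**Corollary 10 (Optimal distortion at every radius).** *If $\Delta\ge(L/\tau)^C$, then for all $r\ge0$,*

$$\Delta^{-3}e^{\Psi(r)}\le\mathsf{Dist}_r\le\Delta^4e^{\Psi(r)}.$$

## 6 CAPTURING OVER-SQUASHING BEYOND THE CRITICAL RADIUS

At radius $R$, Corollary 10 still allows a factor polynomial in $\Delta$. A slightly larger view removes it. Let $M'$ be the principal submatrix of $M$ on the $r$-view of $e=\{s,t\}$, and put $J_r(e)=(M'^L)_{st}$. This score is $r$-local.

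**Theorem 11 (Relative accuracy).** *Consider a graph with at most $n$ nodes and degrees at most $\Delta$. If $\varepsilon\in(0,1)$ and*

$$r\ge R+\frac C\tau\sqrt{L\log\frac{L\Delta}{\tau\varepsilon}},$$

*then $(1-\varepsilon)J(e)\le J_r(e)\le J(e)$ for every edge $e$.*

There is an equivalent probabilistic statement. Let a walk move to a uniform node of its closed neighborhood, and condition it to go from $s$ to $t$ in $L$ steps. It leaves the $r$-view with probability at most $\varepsilon$.

**Corollary 12 (Sharp threshold).** *Let $n\to\infty$ with $(L/\tau)^C\le\Delta=n^{o(1)}$, and fix $\eta\in(0,1)$.*

- *If $r=o(R)$, then $\mathsf{Dist}_r=n^{1+o(1)}$.*
- *If $r\le(1-\eta)R$, then $\mathsf{Dist}_r\ge n^{\eta^2-o(1)}$.*
- *If $r\ge(1+\eta)R$, then $\mathsf{Dist}_r\to1$.*

## 7 CONCLUSION

For deep GCNs on sparse graphs, in the regime of Corollary 12, no reweighting of a bounded neighborhood improves on a constant score by more than $n^{o(1)}$ in the worst case. Progress requires a larger radius. The function $\Psi$ measures that progress, which is complete at radius about $\frac L\pi\arccos(n^{-1/L})$.

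These are worst-case results, so they are compatible with the benchmark gains reported for WAF3. The constant in Theorem 8 is large, and at small depths the relevant statement is Theorem 3. When $\Delta$ is polynomial in $n$, our two bounds leave a polynomial gap. Global scores, such as link resistance curvature, are not covered.

## REFERENCES

Anonymous. Rethinking the gold standard: Why discrete curvature fails to fully capture over-squashing in GNNs? Manuscript under double-blind review.

I. Benjamini. Very sharp distance and range transitions for random walk bridges on Ramanujan graphs. arXiv:2609.35213, 2026.

T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 109, 1985.

J. Cigler. A simple approach to q-Chebyshev polynomials. arXiv preprint, 2012.

N. Cook, L. Goldstein, and T. Johnson. Size biased couplings and the spectral gap for random regular graphs. *Ann. Probab.*, 46, 2018.

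G. H. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.

Y. Kreimer, Y. Last, and B. Simon. Monotone Jacobi parameters and non-Szegő weights. *J. Approx. Theory*, 157, 2009.

A. B. J. Kuijlaars and W. Van Assche. The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients. *J. Approx. Theory*, 99, 1999.

N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.*, 21, 1992.

A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

G. Micaletto and T. Nigrelli. Local limits and fast bounds for Ollivier–Ricci curvature. arXiv:2603.13535, 2026.

A. Montanaro and C. Shao. Quantum and classical query complexities of functions of matrices. arXiv:2311.06999, 2023.

K. Nguyen et al. Revisiting over-smoothing and over-squashing using Ollivier–Ricci curvature. *ICML*, 2023.

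S. Sachdeva and N. Vishnoi. Approximation theory and the design of fast algorithms. arXiv:1309.4882, 2013.

J. Topping, F. Di Giovanni, B. P. Chamberlain, X. Dong, and M. M. Bronstein. Understanding over-squashing and bottlenecks on graphs via curvature. arXiv:2111.14522, 2021.

F. Tori, V. Holst, and V. Ginis. The effectiveness of curvature-based rewiring and the role of hyperparameters in GNNs revisited. arXiv:2407.09381, 2024.

N. Th. Varopoulos. Long range estimates for Markov chains. *Bull. Sci. Math.*, 109, 1985.

## A PROOFS & DERIVATIONS

### A.1 Proof of Lemma 2

Let $2j$ be the largest even integer below $L$. A closed walk of length $2j$ at $s$ extends to a walk of length $L$ ending at $t$, using at most one loop and then $e$. Hence

$$J(e)\ge(\Delta+1)^{-2}(M^{2j})_{ss}. \tag{2}$$

The vector $(\sqrt{d_v+1})_v$ is an eigenvector of $M$ with eigenvalue $1$. Since $M^{2j}$ is positive semidefinite,

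$$(M^{2j})_{ss}\ge\frac{d_s+1}{\sum_v(d_v+1)}\ge\frac1{n(\Delta+1)}.$$

This proves the first claim.

The spectrum of $M'$ lies in $[-1,1]$, where $w(x)\le1+nx^{2j}$. Nonnegativity of the entries gives $(M'^{2j})_{ss}\le(M^{2j})_{ss}$. Therefore

$$w(M')_{ss}\le1+n(M^{2j})_{ss}\le(\Delta+2)\,n(M^{2j})_{ss}\le2(\Delta+1)^3nJ(e),$$

and likewise for $t$. The remaining inequality follows by expanding $f(M')_{st}$ in an orthonormal eigenbasis and using $2|\varphi(s)\varphi(t)|\le\varphi(s)^2+\varphi(t)^2$. □

### A.2 Proof of Theorem 3

Take a complete $b$-ary tree and replace its root by an edge $\{s,t\}$, with both ends joined to all $b$ children. Do this at depth $r+1$ to obtain $e^+$, and at depth $L$ to obtain $e^-$. For $r=1$, the first graph is $\mathcal G^{\mathsf c}_{b,b}$ of RGS. Join the two graphs by one edge between leaves. The $r$-views of $e^+$ and $e^-$ are isomorphic.

A walk $s=v_0,\dots,v_L=t$, with loops allowed, contributes $\prod_{i=0}^{L-1}(d_{v_i}+1)^{-1}$ to $J$, because $d_s=d_t$.

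For $e^+$, consider the $b^{r+1}$ walks that descend to a leaf, loop there $L-2r-2$ times, and ascend to $t$. Each has $2r+1$ factors at least $1/(3b)$, and its other factors are at least $1/3$. Thus $J(e^+)\ge3^{-L}b^{-r}$.

For $e^-$, no walk reaches a leaf, so each contributes at most $b^{-L}$. At most $L/2$ steps descend, with $b$ choices each. Every other step has at most three choices. There are thus at most $4^Lb^{L/2}$ walks, and $J(e^-)\le4^Lb^{-L/2}$. □

### A.3 Proof of Lemma 4

Write $A(c)=\operatorname{arccosh}\max\{c,1\}$. For real $0\le r\le L/2$, put

$$U_r(x)=2\int_0^rA\big(|x|\cos(\pi u/L)/\tau\big)\,du .$$

The secant chain was chosen for the identity

$$U_{L/2}(x)=\log w(x). \tag{3}$$

Both sides vanish for $|x|\le\tau$. For $x>\tau$, write the integrand as the integral of its $x$-derivative and exchange the integrals:

$$U_{L/2}(x)=\frac{2L}\pi\int_\tau^x\int_0^{\arccos(\tau/\xi)}\frac{\cos v\,dv}{\sqrt{\xi^2\cos^2v-\tau^2}}\,d\xi .$$

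The substitution $z=\xi\sin v$ shows that the inner integral is $\pi/(2\xi)$. So $U_{L/2}(x)=L\log(x/\tau)$, proving (3).

By definition, $\Psi(r)=U_{L/2}(1)-U_r(1)$. In particular $\Psi(0)=\log n$. The difference $U_{L/2}(x)-U_r(x)$ is nonnegative and nondecreasing in $|x|$. Hence

$$e^{-\Psi(r)}w(x)\le e^{U_r(x)}\le w(x)\quad(|x|\le1),\qquad e^{U_r(1)}=ne^{-\Psi(r)}. \tag{4}$$

Finally, let $F$ be the integrand in (1). Its derivative

$$F'(u)=-\frac\pi L\,\frac{\sin(\pi u/L)}{\sqrt{\cos^2(\pi u/L)-\tau^2}}$$

is negative and decreasing on $(0,R)$, and $F(R)=0$. Since $F$ decreases, $[r,R]$ carries at most a fraction $1-r/R$ of its integral. By concavity, $F(u)/(R-u)$ is nondecreasing. So this fraction is at least the corresponding fraction for $R-u$, which is $(1-r/R)^2$. □

### A.4 Proof of Lemma 6

We first show that

$$\tau e^{U_r(x)}\le S_r(x)\le\Gamma e^{U_r(x)}\qquad(|x|\le1). \tag{5}$$

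Since $S_r$ is even, assume $x\ge0$. Put $y_k=p_k(x)/\sqrt{\gamma_k}$ and $c_k=x\gamma_k/\tau$. The recurrence becomes

$$y_{k+1}+y_{k-1}=2c_ky_k,\qquad y_{-1}=0,\quad y_0=1,$$

with $1/\tau\ge c_0\ge\dots\ge c_r\ge0$. Let $\rho_k=e^{A(c_k)}$ and $\Pi_k=\prod_{i<k}\rho_i$. Comparing a monotone sum with its integral, and using $\rho_0\le2/\tau$, gives

$$e^{U_r(x)}\le\Pi_r^2\le4\tau^{-2}e^{U_r(x)}. \tag{6}$$

Let $m$ be the number of indices $0\le k<r$ with $c_k\ge1$. Then $\Pi_m=\Pi_r$.

**Growth region** For $k<m$ we have $2c_k=\rho_k+1/\rho_k$. By induction, $y_{k+1}\ge\rho_ky_k>0$. Indeed, this holds for $k=0$, and the previous step gives $y_{k-1}\le y_k/\rho_{k-1}\le y_k/\rho_k$.

For an upper bound, put $v_k=y_{k+1}-y_k/\rho_k$. Then $v_0=\rho_0$, and for $1\le k<m$,

$$v_k=\rho_k(y_k-y_{k-1}/\rho_k)\le\rho_kv_{k-1}.$$

Thus $y_{k+1}\le\Pi_{k+1}+y_k$. It follows that $y_0,\dots,y_m$ are positive and nondecreasing, with

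$$\Pi_r\le y_m\le(m+1)\Pi_r. \tag{7}$$

Since $S_r\ge\gamma_my_m^2$ and $\gamma_m\ge\tau$, the lower bound in (5) follows.

**Oscillatory region** Suppose $m<r$. Since $0\le c_m<1$ and $0\le y_{m-1}\le y_m$, we have $|y_{m+1}|\le2y_m$. For $0\le c<1$, define

$$\Theta_c(u,v)=\frac{u^2+v^2-2cuv}{1-c}=\frac{(u+v)^2}2+\frac{1+c}{1-c}\cdot\frac{(u-v)^2}2 .$$

This is nondecreasing in $c$ and at least $u^2+v^2$. The recurrence gives $\Theta_{c_k}(y_{k+1},y_k)=\Theta_{c_k}(y_k,y_{k-1})$. Also,

$$c_{m+1}\le c_m\cos(\pi/L)\le1-2/L^2 .$$

For $m<k<r$, we therefore obtain

$$y_{k+1}^2\le\Theta_{c_k}(y_{k+1},y_k)\le\Theta_{c_{m+1}}(y_{m+1},y_m)\le L^2(y_{m+1}^2+y_m^2)\le5L^2y_m^2 .$$

In all cases, $y_k^2\le5L^2y_m^2$ for $k\le r$. Since $r+1\le L$, (7) gives $S_r\le5L^5\Pi_r^2$. Together with (6), this completes (5).

**Parts (a) and (b)** The inequalities for $S_r$ follow from (4) and (5). At $x=1$ we have $m=r$, so all $p_k(1)$ with $k\le r$ are positive.

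**Part (c)** The matrix $T_r$ has simple eigenvalues $x_0,\dots,x_r$, with eigenvectors $(p_k(x_i))_{k\le r}$. Its row sums are at most $\tau/\gamma_r\le1$, so $|x_i|\le\tau/\gamma_r$. The integrand of $U_{L/2}(x_i)$ therefore vanishes for $u\ge r$. By (3) and (5), $S_r(x_i)\ge\tau w(x_i)$. Hence

$$\big((T_r+\delta\tau I)^L\big)_{00}=\sum_{i=0}^r\frac{(x_i+\delta\tau)^L}{S_r(x_i)}\le\sum_{i=0}^r\frac{(1+\delta)^Lw(x_i)/n}{\tau w(x_i)}\le\frac{Le^{\delta L}}{\tau n}.\qquad\square$$

### A.5 Proof of Theorem 8

**Existence** We have $4\le b\le5/(\delta\tau)$ and $bL\le b^h<b^2L$. The spine multiplicities lie in $[1,q/2]$, so $m(i)\le q$ at every node. Each $b$-ary tree has at most $(1+2/b)b^h$ nodes. There are $2r+L+1\le2L\le2b^h/b$ other nodes. Thus

$$\nu\le2b^h(1+3/b)\le4b^2L. \tag{8}$$

For large $C$, we get $\nu dg^2\le4C_1^3Lb^{10}\le\Lambda\le n$. So $N\ge g^2$ and $X$ exists. Let $Y$ be its adjacency matrix divided by $g$. All eigenvalues of $Y$ except the top one have absolute value at most $C_0/\sqrt g\le1/b$.

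The twin graph is simple and has $\nu dN\le n$ nodes. Each has degree $d=C_1b^4$. For fixed $x$, the horizontal edges over one skeleton edge include a spanning cycle, given by $\alpha+\beta\in\{1,2\}$. So the nodes with a given $x$ induce a connected graph. The vertical edges over the leaves join these graphs along the connected graph $X$.

**Part (i)** At a node over a leaf, a fraction $1-1/q$ of the edges is vertical. By (8), $\mathcal E^+\cup\mathcal E^-$ contains a fraction

$$\frac{2b^h}\nu\Big(1-\frac1q\Big)\ge1-\frac4b\ge1-\delta$$

of all edges. Exchanging the arms is an isomorphism between the subgraphs induced over them. The $r$-view of an edge over a leaf lies over its own arm, and all degrees equal $d$. The exchange therefore preserves $r$-views.

**Separating the expander** Write

$$M=H\otimes I+V\otimes Y,$$

where $H$ and $V$ are symmetric nonnegative matrices indexed by pairs $(i,\alpha)$. The matrix $H$ has entry $1/(d+1)$ for each loop, horizontal edge and trap edge. The matrix $V$ has entry $g/(d+1)$ for each edge of $F_{q-m(i)}$ over a non-trap node $i$. The sum $H+V$ is stochastic.

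**Part (ii)** Let $(\lambda_l,\varphi_l)$ be an orthonormal eigensystem of $Y$. Then

$$M^L=\sum_l(H+\lambda_lV)^L\otimes\varphi_l\varphi_l^{\mathsf T}.$$

The eigenvalue $1$ contributes at most $1/N$ to any entry. For the other eigenvalues, $|(H+\lambda_lV)^L|\le B^L$ entrywise, where $B=H+V/b$. Also $\sum_l|\varphi_l(x)\varphi_l(x')|\le1$. An edge $e\in\mathcal E^-$ with ends $(i,\alpha,x)$ and $(i,\beta,x')$ therefore satisfies

$$J(e)\le1/N+(B^L)_{(i,\alpha),(i,\beta)} .$$

A walk of length $L$ from the leaf $i$ cannot reach the trap. Assign height $0$ to the tree of the $-$ arm, height $k$ to its spine node $k$, and height $r$ to the connecting path.

Consider a row of $B$ at height $k$ that such a walk can use. Its total weight on height $k\pm1$ is at most $(T_r)_{k,k\pm1}$, because $g\lfloor qa_l\rfloor/(d+1)\le a_l$ for every $l$. Its weight on height $k$ comes from the loop, at most $b+1$ non-spine skeleton edges, and $V/b$. This weight is at most

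$$\frac{b+2}q+\frac1b\le\frac3b\le\delta\tau .$$

By induction on $l\le L$, the total weight that row $(i,\alpha)$ of $B^l$ places on height $k$ is at most $((T_r+\delta\tau I)^l)_{0k}$. Lemma 6(c) now gives

$$J(e)\le\frac{2\nu d}n+\frac{Le^{\delta L}}{\tau n}\le\frac{\Lambda e^{\delta L}}n .$$

**Part (iii)** The sum $\bar H_{ii'}=\sum_\beta H_{(i,\alpha),(i',\beta)}$ does not depend on $\alpha$, and defines a symmetric matrix on the skeleton. It equals $gm/(d+1)$ on an edge of multiplicity $m$. Its diagonal entry at the trap is $1-2g/(d+1)$.

Let $s=(i,\alpha,x)$ be an end of $e\in\mathcal E^+$, and let $2j$ be as in (2). Since $M\ge H\otimes I$ entrywise, Cauchy–Schwarz gives

$$(M^{2j})_{ss}\ge\sum_{i',\beta}\big((H^j)_{(i,\alpha),(i',\beta)}\big)^2\ge\frac1d\sum_{i'}\big((\bar H^j)_{ii'}\big)^2=\frac{(\bar H^{2j})_{ii}}d. \tag{9}$$

Define a symmetric matrix $Z$ on the skeleton path from the leaf $i$ to the trap. It has weight $a_k$ on spine edges, weight $1/q$ on the other edges, and a single loop of weight $1-1/q$ at the trap.

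On this path, $\bar H\ge(1-\delta/4)Z$ entrywise. For spine edges, use $a_k\ge\tau/2$ and $4/(\tau q)\le\delta/4$:

$$\frac{g\lfloor qa_k\rfloor}{d+1}\ge\frac{qa_k-1}{q+1}\ge a_k-\frac2q\ge\Big(1-\frac4{\tau q}\Big)a_k .$$

On the other edges $\bar H$ is at least $1/(q+1)$, and at the trap it is at least $1-2/q$. Both bounds suffice.

The rows of $Z$ sum to at most $1$, and its loop has weight at least $1-\delta/4$. So its Perron eigenvalue lies in $[1-\delta/4,1]$. Let $\varphi>0$ be the unit Perron vector. Then $Z\varphi\le\varphi$, and

$$(\bar H^{2j})_{ii}\ge(1-\delta/4)^{4j}\varphi_i^2\ge e^{-\delta L}\varphi_i^2. \tag{10}$$

It remains to bound the leaf coordinate $\varphi_i$ from below. Across an edge of weight $1/q$, the coordinates of $\varphi$ differ by a factor at most $q$. On the spine, for $0\le k<r$,

$$\varphi_k\ge a_k\varphi_{k+1}+a_{k-1}\varphi_{k-1},$$

where the last term is absent for $k=0$. The positive sequence $p_k(1)$ satisfies the same relation with equality. Cross-multiplying shows that

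$$W_k=a_k\big(\varphi_kp_{k+1}(1)-\varphi_{k+1}p_k(1)\big)$$

satisfies $W_k\ge W_{k-1}$, with $W_{-1}=0$. Thus $\varphi_k/p_k(1)$ is nonincreasing, and

$$\varphi_k\le p_k(1)\varphi_0\le q^hp_k(1)\varphi_i .$$

Summing over the $h$ tree nodes below the root, the spine and the trap gives

$$1\le q^{2h}\varphi_i^2\big(h+(1+q^2)S_r(1)\big)\le(h+2)q^{2h+2}S_r(1)\,\varphi_i^2 .$$

Combine this with (2), (9), (10) and Lemma 6(b):

$$J(e)\ge\frac{e^{\Psi(r)}e^{-\delta L}}{n\,(d+1)^3(h+2)q^{2h+2}\,\Gamma}.$$

Since $h\le q^h\le b^4L^2$, the denominator is at most $n\Lambda$ for a large absolute $C$. □

### A.6 Proofs of Theorem 9 and Corollary 10

Apply Lemma 6(a) through the spectral theorem, and then Lemma 2 with $f(x)=nx^L$. Every edge satisfies

$$2\tau e^{-\Psi(r)}\,nJ(e)\le\mathsf{CC}_r(e)\le4\Gamma(\Delta+1)^3\,nJ(e).$$

So $\mathsf{CC}_r(e)\le\mathsf{CC}_r(e')$ implies $J(e)/J(e')\le2\Gamma\tau^{-1}(\Delta+1)^3e^{\Psi(r)}$. This is Theorem 9.

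For the upper bound in Corollary 10, use $\mathsf{CC}_{\min(r,\lfloor R\rfloor)}$. The integrand in (1) is at most $\log(2/\tau)$, so

$$e^{\Psi(\lfloor R\rfloor)}\le4\tau^{-2}. \tag{11}$$

The distortion is thus at most $1280L^5\tau^{-5}\Delta^3e^{\Psi(r)}\le\Delta^4e^{\Psi(r)}$.

The lower bound is trivial for $r>R$. For $r\le R$, set $\delta=1/L$. Choose the constant in the corollary so that $\Delta$ is at least $e^2$, the number $\Lambda$, and the degree bound of Theorem 8. If $\Lambda>n$, then $e^{\Psi(r)}\le n<\Delta$, and the bound is again trivial. Otherwise a pair of twins has equal curvature and sensitivity ratio at least $e^{\Psi(r)}/(e\Lambda)^2\ge\Delta^{-3}e^{\Psi(r)}$. □

### A.7 Proof of Theorem 11

Nonnegativity gives $J_r\le J$. Put $\ell=\lfloor R\rfloor$, $j=r-\ell$ and

$$\xi=\log\big(4096\,\Gamma L^3\tau^{-9}(\Delta+1)^3/\varepsilon\big)\ge1.$$

For large $C$, the hypothesis gives $j\ge\sqrt{L\xi}/\tau$. If $\xi>L$, then $r\ge L$ and $J_r=J$. Otherwise put $y=\tau\sqrt{\xi/L}\le1$. We will approximate $x^L$ by a polynomial of degree at most $2r+1$, with error small relative to $w(x)/n$.

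**The polynomial** Let $\chi(z)=zp_\ell(z)-a_{\ell-1}p_{\ell-1}(z)$ and $\mathbf p(z)=(p_0(z),\dots,p_\ell(z))^{\mathsf T}$. Then

$$(zI-T_\ell)\,\mathbf p(z)=\chi(z)\mathbf 1_\ell. \tag{12}$$

The zeros of $\chi$ are eigenvalues of $T_\ell$. Likewise, the zeros of $p_k$ are eigenvalues of $T_{k-1}$. All these zeros lie in $[-1,1]$.

Let $Q=\chi^2\,\mathrm{Ch}_{2j}$, where $\mathrm{Ch}_{2j}(\cos\theta)=\cos2j\theta$ is the Chebyshev polynomial. Then $\deg Q=2r+2$. By (12) and Lemma 6(a),

$$|Q(x)|\le4S_\ell(x)\le4\Gamma w(x)\qquad(|x|\le1).$$

Let $P$ be the remainder of $z^L$ on division by $Q$. For $x\in[-1,1]$, Hermite's formula gives

$$x^L-P(x)=\frac{Q(x)}{2\pi i}\oint\frac{z^L\,dz}{Q(z)(z-x)}. \tag{13}$$

We integrate over the positively oriented ellipse $\{\cos(\theta+iy):\theta\in\mathbb R\}$, whose length is at most $4\pi$.

**Estimates on the ellipse** For $z=\cos(\theta+iy)$ and real $\phi$,

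$$|z-\cos\phi|=2\Big|\sin\frac{\theta+\phi+iy}2\Big|\,\Big|\sin\frac{\theta-\phi+iy}2\Big|.$$

Since $|\sin(u+iv)|^2=\sin^2u+\sinh^2v$, this is at least $|\cos\theta-\cos\phi|$ and also at least $y^2/2$. Factoring each $p_k$ and using the first bound, Lemma 6(a) and (11), we get

$$\|\mathbf p(z)\|^2\ge S_\ell(\cos\theta)\ge\tfrac14\tau^3w(\cos\theta).$$

The second bound and (12) give $|\chi(z)|\ge\frac12y^2\|\mathbf p(z)\|$, since $T_\ell$ is symmetric with spectrum in $[-1,1]$. They also give $|z-x|\ge y^2/2$. Moreover,

$$|\mathrm{Ch}_{2j}(z)|\ge\sinh(2jy)\ge\sinh(2\xi)\ge e^{2\xi}/4 .$$

Finally, $|z|^2=\cos^2\theta+\sinh^2y\le\cos^2\theta+2y^2$, so

$$n|z|^L\le w(\cos\theta)(1+2y^2/\tau^2)^{L/2}\le e^{\xi}w(\cos\theta).$$

Insert these bounds in (13), and use $y^{-6}\le L^3\tau^{-6}$. For $|x|\le1$,

$$n|x^L-P(x)|\le1024\,\Gamma\tau^{-3}y^{-6}e^{-\xi}w(x)\le\frac{\varepsilon}{4(\Delta+1)^3}\,w(x).$$

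**Returning to the graph** By Lemma 2, both $|(M^L-P(M))_{st}|$ and $|(M'^L-P(M'))_{st}|$ are at most $\varepsilon J(e)/2$. Every walk from $s$ to $t$ of length at most $2r+1$ stays in the $r$-view. Hence $P(M)_{st}=P(M')_{st}$, and $J(e)-J_r(e)\le\varepsilon J(e)$. □

### A.8 Proof of Corollary 12

The first two claims follow from Corollary 10 and Lemma 4.

For the third, choose $\tau_0\in(0,1)$ with $(1+\eta)\arccos\tau_0=\pi/2$. If $\tau\le\tau_0$, then $r\ge L/2$ and $\mathsf{Dist}_r=1$. If $\tau>\tau_0$, then

$$R\ge\frac L\pi\sqrt{1-\tau^2}\ge\frac{\tau_0}\pi\sqrt{2L\log n},$$

where we used $\tau^{-2}-1\ge2\log(1/\tau)$. Since $L\Delta=n^{o(1)}$, the second term in the hypothesis of Theorem 11 is $o(R)$ for every fixed $\varepsilon$. So $J_r$ has distortion at most $1/(1-\varepsilon)$ for all large $n$. □

## B RELATED WORK

Topping et al. (2021) and Nguyen et al. (2023) connected strongly negative curvature with small Jacobians. Tori et al. (2024) found that the conditions of the former result rarely hold on benchmarks. RGS is the closest predecessor of this paper. Its counterexample concerns one edge and eight specified curvatures, and Theorem 3 adapts its graph. Theorem 8 concerns almost all edges and every curvature of a given radius. Micaletto and Nigrelli (2026) determine what restricted local data reveal about Ollivier–Ricci curvature itself, whereas our target is the sensitivity at depth $L$. Arguing from identical neighborhoods is standard in distributed computing (Linial, 1992), and Loukas (2020) transferred distributed lower bounds to GNNs.

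The best earlier general upper bound on the radius that we know comes from the method of Carne (1985) and the related estimate of Varopoulos (1985). A polynomial of degree about $\sqrt{2L\log(2/\varepsilon)}$ approximates $x^L$ uniformly within $\varepsilon$ (see Sachdeva and Vishnoi, 2013). Taking $\varepsilon=n^{-1-o(1)}$ gives radius $(1+o(1))\sqrt{L\log n/2}$. Theorem 11 does better by letting the error grow with $|x|^L$. Montanaro and Shao (2023) use tridiagonal matrices to prove query lower bounds for additive approximation of entries of matrix functions. Our lower bound concerns relative error on typical edges of an unweighted regular graph, and identifies the leading constant of the radius. Benjamini (2026) studies how far bridges travel on vertex-transitive Ramanujan graphs of logarithmic girth, where local returns likewise compete with the stationary mass $1/n$.

The analytic tools are classical. Golub and Meurant (2010) describe how Jacobi matrices and quadrature bound entries of matrix functions, and our trap plays the role of a Gauss–Radau node near $1$. Integrals such as $U_r$ govern polynomials with slowly varying recurrence coefficients (Kuijlaars and Van Assche, 1999). The division into growth and oscillatory regions is standard for monotone coefficients (see Kreimer et al., 2009). Up to scaling, the numbers $a_k^2$ are the recurrence coefficients of $q$-Chebyshev polynomials (Cigler, 2012) at $q=e^{2\pi i/L}$. To our knowledge, the twin graph, the tradeoff $\Psi$ and the threshold $R$ are new.
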